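# A Direct Proof of the Suboptimality Bound for Symmetric Policies in a Finite Asymmetric Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of the main theorem of (Zinkevich & Balch, 2001a). The theorem says that a finite discounted Markov decision process (MDP) has a symmetric policy whose loss is bounded in terms of the asymmetry of its rewards and transitions. The argument has three steps:

1. In each class of equivalent states, find a state of highest optimal value, and let the whole class imitate its optimal action.
2. Let $D$ be the largest gap between the optimal value of a state and the value of the imitating policy at an equivalent state. Apply the Bellman equation to bound $D$ in terms of itself.
3. Solve this linear inequality for $D$.

The original proof constructs two auxiliary MDPs, compares them through five lemmas, and then invokes the theorem that an exactly symmetric MDP has a symmetric optimal policy (Zinkevich & Balch, 2001b). Related loss bounds for aggregated MDPs also construct a second MDP, whose optimal policy is then transferred back (Whitt, 1978; Ravindran & Barto, 2004; Taylor, Precup & Panangaden, 2008). The proof below makes a single comparison inside the given MDP. It yields the theorem on exact symmetry as a special case, and it slightly sharpens the bound.

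Several ingredients are borrowed. Bounding a worst-case gap in terms of itself is standard in dynamic programming. Keeping track of the mass that transition distributions share is an idea of (Zinkevich & Balch, 2001a). It also underlies the tight simulation lemma of (Lobel & Parr, 2024), where our sharper expression appears as a bound on the difference between the values of one policy in two MDPs. Their bound on the loss of a transferred optimal policy is twice that expression. Copying the behavior of an arbitrary member of each class appears in (Majeed & Hutter, 2019). The step I have not seen elsewhere is to copy the *best* member, which is what makes one comparison enough.

## 2 The Policy: Imitating the Best State

Throughout, $(\mathcal S,\mathcal A,T,R)$ is an MDP with finite state and action sets and discount factor $\gamma\in[0,1)$. A policy is a map $\sigma:\mathcal S\to\mathcal A$. We use two textbook facts (Puterman, 1994, Chapter 6). First, the expected discounted reward $V_\sigma$ of any policy satisfies

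$$V_\sigma(s)=R(s,\sigma(s))+\gamma\sum_{s'\in\mathcal S}T(s,\sigma(s),s')\,V_\sigma(s').\tag{1}$$

Second, some policy $\sigma^*$ attains the optimal value $V^*$ at every state.

The notion of symmetry is due to (Zinkevich & Balch, 2001b). The following restatement contains everything we assume about it.

**Definition 1** *A **symmetry** consists of equivalence relations $E_{\mathcal S}$ on $\mathcal S$ and $E_{\mathcal A}$ on $\mathcal S\times\mathcal A$, both written $\sim$, such that whenever $s\sim s'$ and $a\in\mathcal A$, there is an $a'\in\mathcal A$ with $(s,a)\sim(s',a')$. A policy $\sigma$ is **symmetric** if $s\sim s'$ implies $(s,\sigma(s))\sim(s',\sigma(s'))$.*

Below, a *class* always means an equivalence class of states. A symmetric policy makes essentially one decision per class. Which state should make it? We choose the one with the highest optimal value, since a state that comes close to that value also comes close to its own optimum.

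**Definition 2** *In each class, fix a state that maximizes $V^*$ over the class, and call it the **leader**. For a state $s$ whose class has leader $\ell$, let $sym(s)$ be any action such that*

$$(s,sym(s))\sim(\ell,\sigma^*(\ell)).\tag{2}$$

Such an action exists by Definition 1. Equivalent states have the same leader, so $sym$ is symmetric by transitivity.

## 3 The Bound: One Bellman Step

How much can imitation cost? We measure asymmetry by the same quantities as (Zinkevich & Balch, 2001a). Write $T(s,a,C)=\sum_{s'\in C}T(s,a,s')$, and let $C$ range over the classes.

**Definition 3** *The **reward range**, **reward asymmetry** and **transition asymmetry** are*

$$|R|=\max R-\min R,\qquad \Delta R=\max_{(s,a)\sim(s',a')}\big(R(s',a')-R(s,a)\big),$$

$$\Delta T=\max_{(s,a)}\sum_C\Big(T(s,a,C)-\min_{(s',a')\sim(s,a)}T(s',a',C)\Big).$$

In one step, an imitator earns at most $\Delta R$ less than its leader. The two also send all but at most $\Delta T$ of their probability mass into the same classes, where the comparison starts afresh. This gives the theorem.

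**Theorem 1** *For any finite MDP with discount factor $\gamma\in[0,1)$ and any symmetry $(E_{\mathcal S},E_{\mathcal A})$, the symmetric policy $sym$ satisfies, for all $s\in\mathcal S$,*

$$V^*(s)-V_{sym}(s)\;\le\;\frac{\Delta R+\gamma\,\Delta T\,|R|/(1-\gamma)}{1-(1-\Delta T)\gamma}.\tag{3}$$

*In particular, it satisfies the bound of Zinkevich and Balch:*

$$V_{sym}(s)\;\ge\;V^*(s)-\frac{\Delta R}{1-\gamma}-\frac{|R|\,\Delta T\,\gamma}{(1-\gamma)(1-(1-\Delta T)\gamma)}.\tag{4}$$

**Proof:** Subtracting a constant from all rewards shifts all values equally, so we may assume $\min R=0$. All values then lie in $[0,H]$, where $H=|R|/(1-\gamma)$. Put

$$U(C)=\max_{s\in C}V^*(s),\qquad L(C)=\min_{s\in C}V_{sym}(s),\qquad D=\max_C\big(U(C)-L(C)\big).$$

Then $V^*(s)-V_{sym}(s)\le D\le H$ for every $s$, and it suffices to bound $D$.

Since $U$ is attained at leaders, $D=V^*(\ell)-V_{sym}(x)$ for some state $x$ and its leader $\ell$. Let

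$$p(C)=T(\ell,\sigma^*(\ell),C),\qquad q(C)=T(x,sym(x),C),\qquad m(C)=\min\{p(C),q(C)\}.$$

By (2), the pairs $(\ell,\sigma^*(\ell))$ and $(x,sym(x))$ are equivalent. Hence their rewards differ by at most $\Delta R$, and $m(C)$ is at least the minimum appearing in the definition of $\Delta T$ for the pair $(\ell,\sigma^*(\ell))$. Thus

$$\delta:=1-\sum_C m(C)=\sum_C\big(p(C)-m(C)\big)\le\Delta T.$$

Now apply (1) to $V^*(\ell)$ and to $V_{sym}(x)$:

$$
\begin{aligned}
D&\le\Delta R+\gamma\sum_C\big[p(C)U(C)-q(C)L(C)\big]\\
&\le\Delta R+\gamma\sum_C\big[m(C)\big(U(C)-L(C)\big)+\big(p(C)-m(C)\big)U(C)\big]&&(q\ge m,\ L\ge0)\\
&\le\Delta R+\gamma\big[(1-\delta)D+\delta H\big]&&(U-L\le D,\ U\le H)\\
&\le\Delta R+\gamma\big[(1-\Delta T)D+\Delta T\,H\big]&&(\delta\le\Delta T,\ D\le H).
\end{aligned}
$$

Because $1-(1-\Delta T)\gamma\ge1-\gamma>0$, solving for $D$ gives (3). The same inequality, applied to the denominator under $\Delta R$, gives (4). ■

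## 4 Conclusion

When $\Delta R=\Delta T=0$, Theorem 1 says that $sym$ is optimal. The existence of a symmetric optimal policy under exact symmetry, which the original proof relies on, is therefore a consequence of this one. We close with two examples, neither of which is needed for the proof.

First, the leader cannot be chosen arbitrarily. Take two equivalent absorbing states $1,2$ and two actions $1,2$, with $(1,a)\sim(2,a)$ as the only nontrivial equivalences of pairs. Let the two actions pay $2$ and $1$ in state $1$, and $0$ and $3$ in state $2$. Then $\Delta R=2$ and $\Delta T=0$, so the bound is $2/(1-\gamma)$. Imitating state $1$, which has the lower optimal value, loses $3/(1-\gamma)$ at state $2$.

Second, for deterministic policies, (3) is the best possible bound in terms of $\gamma$, $|R|$, $\Delta R$ and $\Delta T$. The example adapts the tightness construction of (Lobel & Parr, 2024). Fix $0\le r\le M$ and $0\le\delta\le1$. Keep the states, actions and equivalences above. Add absorbing states $g$ and $b$, each in its own class, which pay $M$ and $0$ respectively at every step. Redefine the actions in state $i\in\{1,2\}$ as follows:

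- Action $i$ pays $r$, moves to $g$ with probability $\delta$, and otherwise stays at $i$.
- The other action pays $0$, moves to $b$ with probability $\delta$, and otherwise stays at $i$.

Here $|R|=M$, $\Delta R=r$ and $\Delta T=\delta$. A symmetric policy takes the same action in states $1$ and $2$, so it has value $0$ in one of them, say $i$. Taking action $i$ there instead yields the value $v$ that solves

$$v=r+\gamma\Big[(1-\delta)v+\frac{\delta M}{1-\gamma}\Big],$$

which is exactly the right side of (3).
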